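# Finite Horizon Outage Minimization in Wireless Powered Devices: Causal Power Control Attains the Offline Exponent When Fading Is Log-Concave in Decibels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless powered device (WPD) must deliver its packet before a deadline using the energy it has harvested, and it learns the channel one slot at a time. We ask how much more often it fails than a device that knows the channel in advance. We assume Shannon rates and independent, identically distributed gains whose logarithm has a positive log-concave density, as in Rayleigh, Nakagami, Weibull and lognormal fading. We first consider a transmission period of $n$ slots, with a fixed energy budget per slot and a fixed positive rate below the ergodic capacity. The offline outage probability has order $n^{-1/2}e^{-n\Theta}$, with an explicit exponent $\Theta$. We then prove that the optimal online outage probability has order $n^{\kappa-1/2}e^{-n\Theta}$, where $\kappa$ is explicit and $0<\kappa\le 1/2$. Thus knowledge of the future leaves the exponent unchanged and improves reliability by a factor of order at most $\sqrt n$. The exponent is attained by a simple policy that knows neither the fading law nor the packet size. Next, we find the exact outage exponent of a harvest-then-transmit device that ends its harvesting period causally. Finally, we give a three-level fading law for which causality has an exponential cost, so some assumption on the law is necessary.

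## I. Introduction

### A. Motivation

In a wireless powered communication network, an access point (AP) charges a device by wireless power transfer (WPT), and the device then spends this energy in an information transmission (IT) period [2]. Abad and Ercetin [1] studied the case in which the channel changes many times within one frame. For a monomial rate function, they found the offline and online policies that maximize throughput, and they observed numerically that the two perform almost equally well.

Their sensing application depends on a different quantity, the probability that a packet of a given size arrives by the deadline. They treat it by reusing the policy that maximizes expected throughput. That step is not valid in general (see Section VI). Two questions therefore remain. What is the smallest failure probability of a device with causal channel state information (CSI)? And is it close to the offline benchmark?

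Closeness of the expected throughputs does not answer these questions. Below capacity, failures are exponentially rare, and they occur on atypical channel sequences. An offline device sees such a sequence coming and sets its water level accordingly. An online device may find out only after its energy is gone. One would expect an exponential loss in reliability, and for some fading laws this is what happens. We show that for many standard fading laws the loss is only polynomial, and we find its exact order.

### B. Contributions

We use Shannon rates and independent, identically distributed (iid) gains. Except in the last item, the logarithm of the gain has a positive log-concave density. Our results are the following.

- For an IT period of $n$ slots, at every fixed signal-to-noise ratio and every fixed positive rate below capacity, the online and offline outage exponents are equal (Theorems 1 and 2).
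- The common exponent is attained by setting the water level to a fraction $1/\sqrt n$ of the unspent energy allowance. This rule uses neither the fading law nor the packet size (Theorem 2).
- In the same regime, we determine the optimal online outage probability up to a constant factor. It exceeds the offline one by a factor of exact order $n^\kappa$, with an explicit $\kappa\in(0,1/2]$. This is our main result (Theorem 3).
- We determine the exact exponent when the WPT duration is also optimized causally. Revealing all future gains at the end of WPT does not improve it (Theorem 4).
- For a three-level fading law, the online exponent is strictly smaller than the offline one (Theorem 5).

### C. Related Work

Offline outage minimization over finitely many fading blocks was solved by Caire, Taricco and Biglieri [3]. The causal problem is due to Negi and Cioffi [4], who characterized the optimal policy by a dynamic program (DP). These two papers are the closest to ours, and Theorem 3 gives the order of the value of that DP for long horizons. To our knowledge, even the equality of the two exponents is new.

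Other asymptotic regimes have been studied. Nguyen et al. [6] compare causal and predictive CSI at high signal-to-noise ratio, with a fixed number of blocks and a long-term power constraint. Zhang and Mitra [7] compute wideband outage exponents with no or one-bit transmitter CSI. Lee and Jindal minimize expected energy under a deadline, exactly for monomial costs [8] and to first order for long horizons [9]. In queueing, causal schedulers with optimal overflow exponents are known [10]. That problem has no deadline or stored energy budget.

Several of our tools come from earlier work. Our simple policy is a relative of dual mirror descent for online allocation [11] and of fixed-fraction power control [12]. The offline factor $n^{-1/2}$ is of Bahadur–Rao type [13]. We use Prékopa's theorem [14], the Brascamp–Lieb inequality [15] with the covariance-kernel proof found in [16], and the crossing argument of Karlin and Novikoff [17]. The formula in Theorem 4 is an instance of the known link between rare-event control and deterministic games [18].

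### D. Outline

Sections II and III give the model and the problem. Section IV treats the offline benchmark. Section V treats online energy allocation and then the stopping time of WPT. Section VI returns to sensing, Section VII gives the counterexample, and Section VIII concludes. The theorems are proved in the appendices.

## II. System Model

A frame has $T$ slots. The channel power gains $g(t)$ are iid copies of a random variable $g$. The battery is initially empty and has unlimited capacity.

During the first $\tau$ slots, the WPD harvests $E_h(t)=h(g(t))$ per slot. Here $h\ge0$ is any measurable function with $\mu=\mathbb E\,h(g)\in(0,\infty)$, so linear and nonlinear harvesters are both allowed. The other $n=T-\tau$ slots form the IT period. Spending energy $p(t)$ in slot $t$ delivers $\log(1+g(t)p(t))$ nats. An *outage* occurs if fewer than $L$ nats are delivered in total.

**Assumption 1.** The random variable $\log g$ has a density $f$ that is positive and log-concave on $\mathbb R$.

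The assumption holds for Rayleigh and Nakagami-$m$ fading, where $f(x)\propto\exp(mx-ce^x)$. It also holds for Weibull and lognormal fading, and for products of independent gains of these kinds. It fails for discrete laws and for Rician fading with a strong direct path. It implies that $\log g$ has exponentially decaying tails. It is in force unless we say otherwise.

## III. Problem Formulation

For an IT period of $n$ slots that starts with energy $E$, define

$$
P_{\rm on}(n,E,L)=\inf\ \mathbb P\Big(\sum_{t=1}^n\log(1+g(t)p(t))<L\Big).\tag{1}
$$

The infimum is over policies with $p(t)\ge0$ and $\sum_tp(t)\le E$, in which $p(t)$ depends only on $g(1),\dots,g(t)$ and on independent randomization. We define $P_{\rm off}(n,E,L)$ in the same way, except that $p(t)$ may depend on all $n$ gains. Clearly $P_{\rm off}\le P_{\rm on}$.

For the whole frame, let $S(t)=\sum_{i\le t}E_h(i)$ and define

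$$
P^{\rm frame}_{\rm on}(T,L)=\inf_\tau\mathbb E\,P_{\rm on}(T-\tau,S(\tau),L),\qquad
P^{\rm frame}_{\rm rev}(T,L)=\inf_\tau\mathbb E\,P_{\rm off}(T-\tau,S(\tau),L),\tag{2}
$$

where $\tau\le T$ ranges over stopping times of the gains. The first quantity is the optimal outage probability of a causal WPD. The second is that of a WPD to which all future gains are revealed when it stops harvesting.

We write $a_n\asymp b_n$ if $a_n/b_n$ lies between two positive constants for all large $n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

## IV. Optimal Offline Policy

For an energy price $\lambda>0$, the water-filling power and rate are $p_\lambda=(1/\lambda-1/g)^+$ and $r_\lambda=(\log(g/\lambda))^+$. The surplus of a slot is

$$
\phi_\lambda(g)=\max_{p\ge0}\{\log(1+gp)-\lambda p\}=r_\lambda-\lambda p_\lambda=k(\log(g/\lambda)),
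$$

where $k(x)=x-1+e^{-x}$ for $x\ge0$ and $k(x)=0$ for $x<0$. The function $k$ is convex and continuously differentiable. By Lagrange duality, the offline throughput is $\min_{\lambda>0}D(\lambda)$, where

$$
D(\lambda)=\lambda E+\sum_{t=1}^n\phi_\lambda(g(t)).\tag{3}
$$

We put $E=n\rho$ and $L=nR$. The ergodic capacity [5] is $C_{\rm erg}(\rho)=\min_\lambda\{\mathbb E\phi_\lambda+\lambda\rho\}$, and the region of interest is

$$
\mathcal D=\{(\rho,R):\rho>0,\ 0<R<C_{\rm erg}(\rho)\}.
$$

For $\xi=(s,b)\in(0,\infty)^2$ and $\lambda=b/s$, define a function $H$ and a tilted law $Q$ of the gain by

$$
H(s,b)=-\log\mathbb E\,e^{-s\phi_\lambda(g)},\qquad \frac{dQ}{d\mathbb P}=e^{H(s,b)-s\phi_\lambda(g)}.
$$

Finally, let

$$
F(s,\lambda)=H(s,s\lambda)+s(\lambda\rho-R),\qquad
\Theta(\rho,R)=\sup_{s\ge0}\ \inf_{\lambda>0}F(s,\lambda),\tag{4}
$$

with $F(0,\lambda)=0$.

An offline outage occurs as soon as $D(\lambda)<L$ for one price, which suggests the exponent $\inf_\lambda\sup_sF$. Our online policy will guarantee $\sup_s\inf_\lambda F$. The function $F$ is always concave in $s$. The next lemma shows that Assumption 1 makes it convex in $\lambda$, and this closes the gap.

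**Lemma 1.** *The function $H$ is of class $C^3$. Let $X^*=(r_\lambda,-p_\lambda)^{\mathsf T}$, $\Sigma=\operatorname{Cov}_Q(X^*)$, $q=Q(g>\lambda)$ and $a=(1,-1/\lambda)^{\mathsf T}$. Then*

$$
\nabla H=\mathbb E_QX^*,\qquad \nabla^2H=\frac qs\,aa^{\mathsf T}-\Sigma.\tag{5}
$$

*Moreover, $H_{bb}>0$ and $\det\nabla^2H<0$.*

*Proof.* With $\ell=\log\lambda$,

$$
e^{-H}=\int_{\mathbb R} f(x)e^{-sk(x-\ell)}dx=1+\int_\ell^\infty f(x)\big(e^{-sk(x-\ell)}-1\big)dx .
$$

The last bracket is smooth for $x\ge\ell$ and vanishes to second order at $x=\ell$. In derivatives of order at most three, the only boundary term is therefore a multiple of $f(\ell)$, which is continuous. Hence $H\in C^3$.

As a function of $\xi$, the quantity $s\phi_{b/s}(g)$ has gradient $X^*$ and, for $g\ne\lambda$, Hessian $s^{-1}aa^{\mathsf T}\mathbf 1\{g>\lambda\}$. This gives (5).

The function $f(x)e^{-sk(x-\ell)}$ is jointly log-concave in $(x,\ell)$. Prékopa's theorem [14] states that a marginal of a log-concave function is log-concave. Thus $H(s,se^\ell)$ is convex in $\ell$, that is, $b^2H_{bb}+bH_b\ge0$. Since $H_b=-\mathbb E_Qp_\lambda<0$, we get $H_{bb}>0$.

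On the other hand, $a\cdot\xi=0$, so $\xi^{\mathsf T}\nabla^2H\,\xi=-s^2\operatorname{Var}_Q\phi_\lambda<0$. The Hessian is therefore indefinite. ∎

**Lemma 2.** *For $(\rho,R)\in\mathcal D$, exactly one pair $(s^*,\lambda^*)\in(0,\infty)^2$ satisfies*

$$
\mathbb E_Qp_\lambda=\rho,\qquad\mathbb E_Qr_\lambda=R.\tag{6}
$$

*It is a saddle point of $F$, and $\Theta=F(s^*,\lambda^*)>0$. On $\mathcal D$, the function $\Theta$ is $C^3$, with $\partial_R\Theta=-s^*$ and $\partial_\rho\Theta=s^*\lambda^*$. It is continuous on $(0,\infty)^2$ and zero outside $\mathcal D$.*

*Proof.* By Lemma 1 and its proof, $F$ is strictly concave in $s$ and, for $s>0$, strictly convex in $\lambda$. It tends to $+\infty$ as $\lambda\to0$ or $\lambda\to\infty$. Hence $m(s)=\min_\lambda F(s,\lambda)$ is attained at a unique $\lambda(s)$, which is differentiable by the implicit function theorem.

The function $m$ is concave, and $\limsup_{s\downarrow0}m(s)\le0$. Taking $\lambda=R/(2\rho)$ gives $m(s)\le-\log\mathbb P(g\le\lambda)-sR/2\to-\infty$ as $s\to\infty$.

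As $s\downarrow0$, the ratio $F(s,\lambda)/s$ increases to $\mathbb E\phi_\lambda+\lambda\rho-R>0$. The compact sets $\{\lambda:F(s,\lambda)\le0\}$ thus decrease to the empty set, so one of them is empty. Therefore $m$ has a positive maximum at some $s^*>0$.

The point $(s^*,\lambda(s^*))$ is stationary for $F$, and by (5) stationarity is equivalent to (6). Every stationary point is a saddle point, and strict concavity and convexity make it unique. Since $\nabla^2H$ is invertible, the solution of (6) is a $C^2$ function of $(\rho,R)$. Differentiating $F(s^*,\lambda^*)$ gives the stated derivatives, so $\Theta\in C^3(\mathcal D)$.

Outside $\mathcal D$, Jensen's inequality $F\le s(\mathbb E\phi_\lambda+\lambda\rho-R)$ gives $\Theta=0$. At a boundary point $(\rho_0,C_{\rm erg}(\rho_0))$, let $\lambda_0$ attain the minimum that defines $C_{\rm erg}(\rho_0)$. Then $0\le\Theta(\rho,R)\le\sup_sF(s,\lambda_0)$. The right side is the lower-tail Cramér function of $\phi_{\lambda_0}$ evaluated at $R-\lambda_0\rho$. As we approach the boundary point, this argument tends to the mean $\mathbb E\phi_{\lambda_0}$, where the Cramér function is continuous and zero. ∎

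**Theorem 1.** *Under Assumption 1, uniformly on compact subsets of $\mathcal D$,*

$$
P_{\rm off}(n,n\rho,nR)\asymp n^{-1/2}e^{-n\Theta(\rho,R)}.
$$

*Proof.* See Appendix A. ∎

## V. Optimal Online Policy

### A. Dynamic Energy Allocation

Our first policy releases the stored energy at the constant rate $\rho$. It keeps track of the amount $B(t)$ that has been released and not yet spent, and it uses a fixed fraction of $B(t)$ as its water level.

> **Algorithm 1: Fractional water level**
>
> 1. Set $\rho=E/n$ and $B(1)=\rho$.
> 2. For $t=1,\dots,n$:
>    - observe $g(t)$ and spend $p(t)=\big(B(t)/\sqrt n-1/g(t)\big)^+$;
>    - set $B(t+1)=B(t)-p(t)+\rho$.

**Theorem 2.** *Let Assumption 1 hold, let $(\rho,R)\in\mathcal D$, and let $n\ge4$. Algorithm 1 respects the energy budget, and its outage probability for $L=nR$ is at most*

$$
\exp\big\{-n\Theta(\rho,R)+s^*\sqrt n\,(\log(n+1)+6)\big\}.
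$$

*In particular, it attains the offline exponent.*

*Proof.* See Appendix B. ∎

### B. The Exact Cost of Causality

The optimal policy has a much smaller overhead than the bound in Theorem 2. To describe it, we evaluate $Q$ and $q$ at the solution $(s,\lambda)=(s^*,\lambda^*)$ of (6), and define

$$
\sigma^2=\min_{\alpha\in\mathbb R}\operatorname{Var}_Q(\lambda p_\lambda-\alpha\phi_\lambda),\qquad
\kappa=\frac{s\sigma^2}{2(q-s\sigma^2)}.\tag{7}
$$

Thus $\sigma^2$ measures the part of the energy expenditure that the surplus does not explain linearly.

**Lemma 3.** *We have $0<s\sigma^2\le q/2$, and hence $0<\kappa\le1/2$.*

*Proof.* The variable $\lambda p_\lambda$ is bounded and nonconstant, while $\phi_\lambda$ is unbounded. Hence $\sigma^2>0$.

Under $Q$, the variable $Z=\log(g/\lambda)$ has a density $e^{-\Psi}$ for which $\Psi-sk$ is convex. Also, $\lambda p_\lambda-\alpha\phi_\lambda=v(Z)$ with $v=k'-\alpha k$. Let

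$$
\mathcal K(x,x')=Q(Z\le\min(x,x'))\,Q(Z>\max(x,x'))\ge0.
$$

Hoeffding's covariance identity states that $\operatorname{Var}_Qv(Z)=\iint\mathcal K(x,x')v'(x)v'(x')\,dx\,dx'$. Since $\Psi'-sk'$ is nondecreasing,

$$
\int\mathcal K(x,x')\,sk''(x')\,dx'=\operatorname{Cov}_Q(\mathbf 1\{Z>x\},sk'(Z))\le\operatorname{Cov}_Q(\mathbf 1\{Z>x\},\Psi'(Z))=e^{-\Psi(x)}.
$$

The derivative $v'$ vanishes on $x<0$. On $x>0$, write $v'=\eta\,sk''$ and use $2\eta(x)\eta(x')\le\eta(x)^2+\eta(x')^2$. This gives the Brascamp–Lieb bound $\operatorname{Var}_Qv(Z)\le\mathbb E_Q[v'^2/(sk'');Z>0]$. Consequently, for every $\alpha$,

$$
\frac{s\sigma^2}{q}\le\int_0^\infty\big[(1+\alpha)^2e^{-x}-2\alpha(1+\alpha)+\alpha^2e^x\big]f_1(x)\,dx,\tag{8}
$$

where $f_1$ is the log-concave density of $Z$ given $Z>0$.

Define $\theta>0$ by $\int e^{-x}f_1=\theta/(\theta+1)$. If $\theta\le1$, the choice $\alpha=0$ finishes the proof.

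Let $\theta>1$ and $f_0(x)=\theta e^{-\theta x}$. We claim that

$$
\int e^xf_1\le\int e^xf_0=\frac{\theta}{\theta-1}.
$$

We may suppose that $f_1\ne f_0$. Since $\log(f_1/f_0)$ is concave, the set $\{f_1\ge f_0\}$ is an interval. Its endpoints satisfy $0<x_1<x_2<\infty$, because the two densities have equal integrals against both $1$ and $e^{-x}$, which rules out a single sign change.

Choose $\beta_0,\beta_1$ so that $e^x-\beta_0-\beta_1e^{-x}$ vanishes at $x_1$ and $x_2$. This function is convex in the variable $e^{-x}$, so it is nonpositive between these points and nonnegative outside. Its integral against $f_1-f_0$ is thus nonpositive, which proves the claim.

With $\alpha=(\theta-1)/2$, the right side of (8) is at most

$$
\frac{\theta(\theta+1)}4-\frac{\theta^2-1}2+\frac{\theta(\theta-1)}4=\frac12.\qquad∎
$$

**Theorem 3.** *Under Assumption 1, for every fixed $(\rho,R)\in\mathcal D$,*

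$$
P_{\rm on}(n,n\rho,nR)\asymp n^{\kappa-1/2}e^{-n\Theta(\rho,R)}.
$$

*Consequently,*

$$
\frac{P_{\rm on}(n,n\rho,nR)}{P_{\rm off}(n,n\rho,nR)}\asymp n^{\kappa},\qquad 0<\kappa\le\tfrac12 .
$$

*The implied constants may depend on the fading law, $\rho$ and $R$.*

*Proof.* See Appendix C. ∎

The lower bound covers every causal policy, including those that track both the remaining energy and the remaining data. The upper bound is attained by the optimal DP policy. We do not claim it for Algorithm 1.

### C. Optimal Stopping Time for the Harvesting Process

We now let the WPD decide when to stop harvesting. Fix $R>0$ and let $L=TR$. An outage can result from a poor harvest, a poor uplink, or both. The exponent per slot of an average harvest at most $a$ is

$$
I(a)=\sup_{b\ge0}\big\{-ba-\log\mathbb E\,e^{-bh(g)}\big\}.
$$

The exponent of an IT period with $uT$ slots and energy $xT$, normalized by $T$, is

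$$
W(u,x)=u\,\Theta(x/u,R/u),
$$

with $W=0$ if $ux=0$.

**Lemma 4.** *The function $W$ is continuous on $[0,1]\times[0,\mu+1]$. For both $P=P_{\rm on}$ and $P=P_{\rm off}$, uniformly on this rectangle,*

$$
-T^{-1}\log P(\lfloor uT\rfloor,xT,RT)\to W(u,x).
$$

*Proof.* For every $\lambda$, we have $uC_{\rm erg}(x/u)\le u\mathbb E\phi_\lambda+\lambda x$. Choosing $\lambda$ small shows that $W=0$ near the edge $u=0$, and choosing $\lambda$ large shows the same near $x=0$. Lemma 2 gives continuity elsewhere.

Where $W>0$, pointwise convergence follows from Theorems 1 and 2. If $W(u,x)=0$ and $u>0$, we can increase $x$ until $W$ is positive but arbitrarily small, because $C_{\rm erg}$ is unbounded. Monotonicity in energy then gives the limit zero. For $u=0$, we have $P=1$.

The functions are nondecreasing in both $u$ and $x$, and their limit is continuous. Comparison on a finite grid makes the convergence uniform. ∎

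Let $\mathcal Y$ be the set of continuous piecewise linear functions $y$ on $[0,1]$ with $y(0)=0$ and slopes in $[0,\mu]$. Define

$$
\Theta_{\rm frame}(R)=\inf_{y\in\mathcal Y}\ \sup_{0\le t\le1}\Big\{\int_0^tI(\dot y(v))\,dv+W(1-t,y(t))\Big\}.\tag{9}
$$

In this formula, the channel selects a charging curve, and the device selects the best point on it at which to stop.

**Theorem 4.** *Under Assumption 1, for every harvester in Section II and every $R>0$,*

$$
\lim_{T\to\infty}-\frac1T\log P^{\rm frame}_{\rm on}(T,TR)=\lim_{T\to\infty}-\frac1T\log P^{\rm frame}_{\rm rev}(T,TR)=\Theta_{\rm frame}(R).
$$

*Proof.* See Appendix D. ∎

The stopping rules in the proof observe only the battery, as in [1]. Both devices in Theorem 4 choose the WPT duration causally. We make no claim about a device that also chooses this duration with knowledge of the future.

## VI. Optimal Sensing

In the sensing problem of [1], a higher resolution means a longer packet. Algorithm 1 does not depend on the packet length. Within the IT period, it therefore attains the offline exponent for all rates below capacity at once. Theorem 3 also tells us how much resolution knowledge of the future buys at equal reliability.

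**Corollary 1.** *Under Assumption 1, fix $(\rho,R)\in\mathcal D$ and let $L_n=nR+(\kappa/s^*)\log n$. There is a constant $K$ such that, for all large $n$,*

$$
P_{\rm off}(n,n\rho,L_n-K)\le P_{\rm on}(n,n\rho,nR)\le P_{\rm off}(n,n\rho,L_n+K).
$$

*Proof.* For $x=O(\log n)$, Lemma 2 gives $n\Theta(\rho,R+x/n)=n\Theta(\rho,R)-s^*x+o(1)$. Now apply Theorems 1 and 3. ∎

The monomial model of [1] does not show this cost at all.

**Proposition 1.** *If a slot delivers $(gp)^{1/m}$ with $m>1$, then $P_{\rm on}(n,E,L)=P_{\rm off}(n,E,L)$ for every fading law, every $n$, and all $E,L>0$.*

*Proof.* Put $w(t)=g(t)^{1/(m-1)}$ and $z=(L^m/E)^{1/(m-1)}$. The offline throughput is $E^{1/m}(\sum_tw(t))^{(m-1)/m}$ [1, Theorem 1]. The offline device thus succeeds exactly when $\sum_tw(t)\ge z$.

Let the online device spend $Ew(t)/z$ in slot $t$, or its remaining energy if that is smaller. Every slot then delivers at least $(L/E)p(t)$. If $\sum_tw(t)\ge z$, all the energy is spent, so at least $L$ is delivered. ∎

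This also shows that maximizing expected throughput need not minimize outage. Take $n=2$, two gain levels $0<g_1<g_2$, and $L$ slightly below the offline throughput of the sequence $(g_1,g_1)$. The policy of Proposition 1 never fails. The throughput-optimal allocation of [1, Theorem 2] spends less than half of its energy on seeing $g_1$, so it fails on that sequence.

## VII. A Channel with an Exponential Cost of Causality

Assumption 1 cannot simply be dropped from Theorems 2 and 3.

**Theorem 5.** *With Shannon rates, there are a three-level iid fading law and $(\rho,R)\in\mathcal D$ such that*

$$
P_{\rm on}(n,n\rho,nR)\ge2^nP_{\rm off}(n,n\rho,nR)>0
$$

*for every $n$ divisible by $3$.*

*Proof.* See Appendix E. ∎

In this channel, a long mild fade and a short deep fade are about equally likely on the exponential scale. They call for different water levels before either of them begins.

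## VIII. Conclusions

For Shannon rates and iid fading with a positive log-concave density in decibels, we determined the optimal causal outage probability of a long IT period up to a constant factor, at every fixed positive rate below capacity. It has the offline exponent and exceeds the offline probability by a factor of order $n^\kappa$, with $0<\kappa\le1/2$. We also obtained the exponent of a whole frame with a causally chosen WPT duration. Strong Rician fading, correlated gains, the best universal bound on $\kappa$, and the polynomial factor for the whole frame remain open.

## Appendix A: Proof of Theorem 1

Let $s=s^*$. For any $\lambda$, tilt all $n$ gains by the law $Q$ associated with $(s,s\lambda)$. For every $x$, this gives

$$
\mathbb P(D(\lambda)<L+x)=e^{-nF(s,\lambda)}\,\mathbb E_Q\big[e^{s(D(\lambda)-L)};\ D(\lambda)<L+x\big].\tag{10}
$$

For $(s,\lambda)$ in a compact set, the variance of $\phi_\lambda$ under $Q$ is bounded away from zero and its third moment is bounded. By the Berry–Esseen theorem, the distribution function of $D(\lambda)$ under $Q$ is within $C/\sqrt n$ of the normal one with the same mean and variance.

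*Lower bound.* At $\lambda=\lambda^*$, equation (6) gives $\mathbb E_QD(\lambda^*)=L$. For a sufficiently large constant $K$ and all large $n$, it follows that $Q(L-K<D(\lambda^*)<L)\ge c/\sqrt n$. Since $D(\lambda^*)<L$ implies an outage, (10) yields $P_{\rm off}\ge cn^{-1/2}e^{-n\Theta}$.

*Upper bound.* Let $\hat\lambda$ minimize $D$. Since $D'(\lambda)=E-\sum_tp_\lambda(g(t))$, we have $D'(\lambda)\le n(1/\hat\lambda-1/\lambda)$ for $\lambda\ge\hat\lambda$. Integrating shows that $D(\lambda)\le D(\hat\lambda)+1/2$ on $[\hat\lambda,(1+n^{-1/2})\hat\lambda]$. This interval has measure at least $1/(2\sqrt n)$ under $d\lambda/\lambda$. Hence

$$
P_{\rm off}\le2\sqrt n\int_0^\infty\mathbb P(D(\lambda)<L+1)\,\frac{d\lambda}\lambda.\tag{11}
$$

For $\lambda\in[\lambda^*/2,2\lambda^*]$, the variable $D(\lambda)$ lies in any given unit interval with $Q$-probability at most $C/\sqrt n$. Summing a geometric series bounds the expectation in (10), with $x=1$, by $C/\sqrt n$. Lemma 1 also gives $F(s,\lambda)\ge\Theta+c(\lambda-\lambda^*)^2$ on this range. Its contribution to the integral in (11) is therefore at most $Cn^{-1}e^{-n\Theta}$.

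Outside this range, convexity gives $F(s,\lambda)\ge\Theta+c$. The contribution is at most

$$
e^se^{-(n-1)(\Theta+c)}\int_0^\infty e^{-F(s,\lambda)}\frac{d\lambda}\lambda .
$$

The last integral converges at infinity because $F\ge s(\lambda\rho-R)$. It converges at zero because $k(x)\ge(x-1)^+$ gives

$$
\mathbb E\int_{-\infty}^0e^{-sk(\log g-\ell)}d\ell\le\mathbb E|\log g|+1+1/s.
$$

Substituting in (11) proves the upper bound. All constants can be chosen uniformly on compact subsets of $\mathcal D$. ∎

## Appendix B: Proof of Theorem 2

Since $p(t)\le B(t)$, the first $t$ slots use at most $t\rho$ units of energy. The policy is therefore feasible.

Let $\lambda(t)=\sqrt n/B(t)$, which is known before $g(t)$ is observed, and let

$$
x_t=\frac{\rho-p(t)}{B(t)}=\frac{B(t+1)}{B(t)}-1.
$$

The policy water-fills at price $\lambda(t)$, so

$$
\sum_t\log(1+g(t)p(t))=\sum_t\big[\phi_{\lambda(t)}(g(t))+\lambda(t)\rho\big]-\sqrt n\sum_tx_t.\tag{12}
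$$

Put $\delta=n^{-1/2}$. From $B(t+1)\ge(1-\delta)B(t)+\rho$, we obtain

$$
B(t)\ge\rho\,\frac{1-(1-\delta)^t}\delta\ge\frac{\rho t}{1+\delta t}.
$$

Hence $-\delta\le x_t\le1/t+\delta$, and $\sum_tx_t^2\le\pi^2/3+2<6$. We have $x\le\log(1+x)+x^2$ for $x\ge-1/2$, and $B(n+1)\le(n+1)\rho$. On every channel sequence, therefore,

$$
\sqrt n\sum_tx_t\le\Delta_n:=\sqrt n\,(\log(n+1)+6).
$$

By Lemma 2,

$$
\mathbb E\big[e^{-s^*(\phi_{\lambda(t)}(g(t))+\lambda(t)\rho-R)}\,\big|\,g(1),\dots,g(t-1)\big]=e^{-F(s^*,\lambda(t))}\le e^{-\Theta}.
$$

Iterating this bound and applying Markov's inequality to (12) bounds the outage probability by $e^{-n\Theta+s^*\Delta_n}$. ∎

## Appendix C: Proof of Theorem 3

We compare the DP value with explicit upper and lower barriers. Use the state $z=(-L,E)$ and the increment $X(g,p)=(\log(1+gp),-p)$. The function $V_n(z)=P_{\rm on}(n,E,L)$ is nonincreasing in both coordinates of $z$ and satisfies

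$$
V_0(z)=\mathbf 1\{L>0\},\qquad V_n(z)=\mathbb E\min_{0\le p\le E}V_{n-1}(z+X(g,p)).\tag{13}
$$

Each $V_n$ is lower semicontinuous by induction, so the minimum is attained by a measurable policy.

Write $y=(-R,\rho)$ and $w(y)=\Theta(\rho,R)$. By Lemma 2, the vector $\xi=\nabla w(y)=(s^*,s^*\lambda^*)$ satisfies

$$
w=H(\xi)+\xi\cdot y,\qquad\nabla H(\xi)=-y,\qquad\nabla^2w=-(\nabla^2H)^{-1}.\tag{14}
$$

Let $y_0$ be the point in the theorem. Choose $\varepsilon>0$ so that the closed ball $|y-y_0|\le2\varepsilon$ corresponds to a subset of $\mathcal D$. For a sign $\varsigma=\pm1$, define

$$
U_n^\varsigma(z)=n\,w(z/n)+\varsigma\,n^{3/4}|z/n-y_0|^2.
$$

In Steps 1–3, we take $z=ny$ with $d=|y-y_0|\le\varepsilon$. The quantities $\xi,s,\lambda,Q,\Sigma$ and $X^*$ are those associated with $y$. All estimates hold uniformly in such $y$ for large $n$.

**Step 1: Expansion of the barriers.** Let $G=\{\log g\le n^{1/10}\}$. Its complement has probability at most $Ce^{-cn^{1/10}}$ under both $\mathbb P$ and $Q$. For $g\in G$ and $p\le n^{1/5}$, the vector $Y=X(g,p)+y$ satisfies $|Y|\le Cn^{1/5}$.

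Since $(z+X)/(n-1)=y+Y/(n-1)$, equation (14) gives the identity

$$
U^\varsigma_{n-1}(z+X)=U^\varsigma_n(z)-\varsigma\delta_nd^2-H(\xi)+\xi\cdot X+\Pi(Y).\tag{15}
$$

Here $\delta_n=n^{3/4}-(n-1)^{3/4}\ge\frac34n^{-1/4}$, and

$$
\Pi(Y)=(n-1)\Big[w\Big(y+\frac Y{n-1}\Big)-w(y)\Big]-\xi\cdot Y+\varsigma\Big[\frac{2(y-y_0)\cdot Y}{(n-1)^{1/4}}+\frac{|Y|^2}{(n-1)^{5/4}}\Big].
$$

On $|Y|\le Cn^{1/5}$, the function $\Pi$ has a Lipschitz constant $\beta=O(n^{-4/5}+n^{-1/4}d)$.

**Step 2: Water-filling is nearly optimal in one slot.** Let $\zeta=|X(g,p)-X^*|$. We claim that, for all $g$ and $p$,

$$
\xi\cdot(X^*-X(g,p))\ge c\min(\zeta,\zeta^2).\tag{16}
$$

If $g>\lambda$, put $j=\log(1+gp)-\log(g/\lambda)$. If $g\le\lambda$, put $j=\log(1+\lambda p)$. In both cases $\lambda(p-p_\lambda)=e^j-1$. The left side of (16) is at least $s(e^j-1-j)$, and $\zeta\le|j|+|e^j-1|/\lambda$. Comparing these two expressions near $j=0$ and as $j\to\pm\infty$ proves (16).

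Put $Y^*=X^*+y$. For large $n$, we have $p_\lambda\le n^{1/5}$, and $\beta$ is smaller than the constant in (16). On $G$, it follows that

$$
0\le\max_{p\le n^{1/5}}\{\xi\cdot X+\Pi(Y)\}-\{\xi\cdot X^*+\Pi(Y^*)\}\le\sup_{\zeta\ge0}\{\beta\zeta-c\min(\zeta,\zeta^2)\}=O(\beta^2).\tag{17}
$$

**Step 3: One DP step.** Define

$$
M_n^\varsigma(z)=\mathbb E\Big[\mathbf 1_G\min_{0\le p\le n^{1/5}}e^{-U^\varsigma_{n-1}(z+X(g,p))}\Big].
$$

Since $dQ/d\mathbb P=e^{H(\xi)-\xi\cdot X^*}$, equations (15) and (17) give

$$
M_n^\varsigma(z)=e^{-U_n^\varsigma(z)+\varsigma\delta_nd^2+O(\beta^2)}\,\mathbb E_Q\big[\mathbf 1_Ge^{-\Pi(Y^*)}\big].
$$

Under $Q$, the vector $Y^*$ has mean zero, covariance $\Sigma$, and bounded moments of every order. On $G$, we have $|Y^*|\le Cn^{1/10}$, so $\Pi(Y^*)\to0$ uniformly. Taylor's theorem gives

$$
\Pi(Y^*)=\frac{Y^{*\mathsf T}\nabla^2w(y)\,Y^*}{2n}+\frac{2\varsigma(y-y_0)\cdot Y^*}{(n-1)^{1/4}}+O\big(n^{-5/4}(1+|Y^*|)^3\big).
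$$

Use $e^{-\Pi}=1-\Pi+O(\Pi^2)$. Removing $\mathbf 1_G$ from the resulting polynomial terms causes an error smaller than any power of $1/n$. Thus

$$
\mathbb E_Q\big[\mathbf 1_Ge^{-\Pi(Y^*)}\big]=1+\frac{\gamma(y)}n+O(n^{-5/4}+n^{-1/2}d^2),\qquad\gamma(y)=\tfrac12\operatorname{tr}\big(\Sigma(\nabla^2H)^{-1}\big).
$$

The function $\gamma$ is $C^1$, by (5) and the identity $q=1-e^H\mathbb P(g\le\lambda)$. Put $\gamma_0=\gamma(y_0)$. Then

$$
|\gamma(y)-\gamma_0|/n\le Cd/n\le C(n^{-3/2}+n^{-1/2}d^2).
$$

The term $\delta_nd^2$ dominates every error of order $n^{-1/2}d^2$. We conclude that

$$
M_n^+(z)\ge e^{-U_n^+(z)+\gamma_0/n-Cn^{-5/4}},\qquad M_n^-(z)\le e^{-U_n^-(z)+\gamma_0/n+Cn^{-5/4}}.\tag{18}
$$

**Step 4: Induction.** Choose $K$ larger than the constant in (18) by at least one, and put

$$
A_n^\pm=\exp\sum_{j=1}^n\big(\gamma_0/j\mp Kj^{-5/4}\big)\asymp n^{\gamma_0}.
$$

We show that there are $n_0$ and $c_0\in(0,1]$ such that

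$$
c_0A_n^+e^{-U_n^+(z)}\le V_n(z)\le c_0^{-1}A_n^-e^{-U_n^-(z)}\tag{19}
$$

whenever $n\ge n_0$ and $|z/n-y_0|\le2\varepsilon$.

On this ball, Theorems 1 and 2 give $|\log V_n(z)+nw(z/n)|\le C\sqrt n\log n$. On the annulus $\varepsilon<|z/n-y_0|\le2\varepsilon$, the added term in $U_n^\pm$ has size at least $\varepsilon^2n^{3/4}$. Hence (19) holds on the annulus for all large $n$ and every $c_0\le1$.

Fix $n_0$ large enough for this and for the estimates in this appendix. Then choose $c_0$ so that (19) holds on the whole ball at $n=n_0$. Suppose that (19) holds at $n-1$, and let $|z/n-y_0|\le\varepsilon$. Every state to which we apply it below, divided by $n-1$, lies in the ball of radius $2\varepsilon$.

For the upper bound, use in (13) the minimizer that defines $M_n^-$ when $g\in G$. It is feasible because $E\ge n^{1/5}$. Use $p=0$ otherwise. By (15), $U^-_{n-1}(z)=U^-_n(z)+O(1)$. Therefore

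$$
V_n(z)\le c_0^{-1}A^-_{n-1}\big[M_n^-(z)+Ce^{-cn^{1/10}}e^{-U_n^-(z)}\big]\le c_0^{-1}A_n^-e^{-U_n^-(z)}.
$$

For the lower bound, we must also consider large expenditures. Let $g\in G$ and $n^{1/5}<p\le E$. Since $E\le Cn$, the vector $X(g,p)$ is coordinatewise at most $\bar X=(2n^{1/10},-n^{1/5})$.

Both partial derivatives of $U^+_{n-1}$ lie between two positive constants on the ball. Hence $U^+_{n-1}(z+\bar X)\le U^+_{n-1}(z)$, and monotonicity gives

$$
V_{n-1}(z+X(g,p))\ge V_{n-1}(z+\bar X)\ge c_0A^+_{n-1}e^{-U^+_{n-1}(z)}.
$$

This is the bound that the induction hypothesis gives for $p=0$, so large expenditures are already covered by the minimum in $M_n^+$. Dropping the event $G^c$ from (13) and using (18), we obtain

$$
V_n(z)\ge c_0A^+_{n-1}M_n^+(z)\ge c_0A_n^+e^{-U_n^+(z)}.
$$

This proves (19). At $z=ny_0$, it yields $V_n(ny_0)\asymp n^{\gamma_0}e^{-n\Theta}$.

**Step 5: The value of $\gamma_0$.** The trace that defines $\gamma$ is unchanged if the quadratic forms $\Sigma$ and $\nabla^2H$ are both written in another basis. Take $e_1=(1,\lambda)$ and $e_2=(0,-\lambda)-\alpha e_1$, where $\alpha$ attains the minimum in (7).

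The variables $e_1\cdot X^*=\phi_\lambda$ and $e_2\cdot X^*=\lambda p_\lambda-\alpha\phi_\lambda$ are uncorrelated under $Q$. Also, $a\cdot e_1=0$ and $a\cdot e_2=1$. In this basis, (5) gives

$$
\Sigma=\operatorname{diag}(\operatorname{Var}_Q\phi_\lambda,\ \sigma^2),\qquad\nabla^2H=\operatorname{diag}(-\operatorname{Var}_Q\phi_\lambda,\ q/s-\sigma^2).
$$

Thus $\gamma_0=\kappa-1/2$. Theorem 1 and Lemma 3 complete the proof. ∎

## Appendix D: Proof of Theorem 4

Since $P^{\rm frame}_{\rm rev}\le P^{\rm frame}_{\rm on}$, it suffices to bound the former from below and the latter from above. Fix $\delta\in(0,1/2)$. The number $\Theta_{\rm frame}$ is finite, as the path $y(t)=\mu t$ shows.

*Lower bound.* Fix $y\in\mathcal Y$ for which the supremum in (9) is finite. On a segment of slope $a$, change the law of the gains as follows. If $a+\delta\ge\mu$, leave it unchanged. Otherwise, tilt it by $e^{-bh(g)}$ so that the mean harvest is $a+\delta$. This is possible because $I(a)<\infty$ implies $a\ge\operatorname{ess\,inf}h(g)$. In either case, the relative entropy per slot is at most $I(a)$.

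Let $\tilde{\mathbb P}$ be the resulting product law, and let $\Lambda_j$ be its likelihood ratio to $\mathbb P$ on the first $j$ slots. Apply the strong law of large numbers on each of the finitely many segments. With $\tilde{\mathbb P}$-probability tending to one, simultaneously for all $j\le T$,

$$
S(j)\le T\,[y(j/T)+2\delta],\qquad\log\Lambda_j\le T\Big[\int_0^{j/T}I(\dot y)+\delta\Big].
$$

For any stopping time $\tau$, a change of measure and Lemma 4 now give

$$
\begin{aligned}
\mathbb E\,P_{\rm off}(T-\tau,S(\tau),TR)&=\tilde{\mathbb E}\big[\Lambda_\tau^{-1}P_{\rm off}(T-\tau,S(\tau),TR)\big]\\
&\ge\exp\Big\{-T\sup_t\Big[\int_0^tI(\dot y)+\delta+W(1-t,y(t)+2\delta)\Big]-o(T)\Big\}.
\end{aligned}
$$

The error term does not depend on $\tau$. Let $T\to\infty$, then $\delta\to0$, and take the infimum over $y$.

*Upper bound.* Split the frame at the times $\lfloor jT/K\rfloor$, for $j=0,\dots,K$. Let $m_i$ be the length of block $i$, and let $a_i$ be the smaller of $\mu$ and the average of $h(g(t))$ over that block. Put

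$$
y_j=\frac1K\sum_{i\le j}a_i,\qquad J_j=\frac1K\sum_{i\le j}I(a_i).
$$

Stop at the first $j\in\{0,\dots,K\}$ for which

$$
J_j+W(1-j/K,y_j)\ge\Theta_{\rm frame}-\delta.\tag{20}
$$

For sufficiently large fixed $K$, such a $j$ always exists. Indeed, the linear interpolation of the $y_j$ belongs to $\mathcal Y$, so its supremum in (9) is at least $\Theta_{\rm frame}$. Moving from any time to the next grid point does not reduce the integral. By uniform continuity, it changes $W$ by less than $\delta/2$.

At the stopping time, the energy is at least $Ty_j-K\mu$, and at least $T(1-j/K)$ slots remain. By Lemma 4, inequality (20), and the facts $W\ge0$ and $J_j\le J_K$,

$$
P_{\rm on}(T-\tau,S(\tau),TR)\le\exp\{-(1-\delta)T(\Theta_{\rm frame}-\delta-J_K)+o(T)\}.
$$

Since $I$ is nonincreasing, Chernoff's bound gives $\mathbb P(m_iI(a_i)>x)\le e^{-x}$ for $x\ge0$. The blocks are independent, and $T/K\le m_i+1$. Hence $\mathbb E\,e^{(1-\delta)TJ_K}\le(2/\delta)^K$ for large $T$.

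The exponent of this rule is therefore at least $(1-\delta)(\Theta_{\rm frame}-\delta)$. Let $\delta\to0$. ∎

## Appendix E: Proof of Theorem 5

Put $\nu=7-\sqrt{22}$ and $\omega=7+\sqrt{22}$, so that $\nu\omega=27$. Let $g$ take the values $1$, $1/\nu$ and $0$ with probabilities $1-\epsilon-\epsilon^2$, $\epsilon$ and $\epsilon^2$, where $0<\epsilon\le1/4$. Set $\rho=\frac23(\omega-1)$ and $R_0=\frac23\log\omega$.

Consider two sequences, each of which starts with $n/3$ slots of gain $1$.

- In sequence A, the other $2n/3$ slots have gain $1/\nu$. The offline water level is $9$, because $\frac13\cdot8+\frac23(9-\nu)=\rho$. The rate is $\log9-\frac23\log\nu=R_0$.
- In sequence B, the next $n/3$ slots have gain $1$ and the last $n/3$ have gain $0$. The offline water level is $\omega$, and the rate is again $R_0$.

Suppose that the average power in the first third is $x\in[0,3\rho]$. The best resulting rates $R_A(x)$ and $R_B(x)$ are continuous and do not depend on $n$ or $\epsilon$. By strict concavity, they reach $R_0$ only at $x=8$ and at $x=\omega-1$, respectively. These values differ, so we can fix $R$ with

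$$
\max_x\min\{R_A(x),R_B(x)\}<R<R_0.
$$

For each value of its random seed, an online policy chooses the same $x$ on both sequences. It therefore fails on at least one of them. Each has probability at least $2^{-n}\epsilon^{2n/3}$, so

$$
P_{\rm on}\ge2^{-n}\epsilon^{2n/3}.
$$

Now let $x_1$ and $x_0$ be the fractions of slots with gains $1/\nu$ and $0$. The offline rate is a continuous function of $(x_1,x_0)$, and it is concave by (3). It is at least $R_0$ at $(0,0)$, $(2/3,0)$ and $(0,1/3)$. It is therefore at least $R_0$ on the whole triangle $x_1+2x_0\le2/3$.

By continuity, there is $\delta>0$, independent of $\epsilon$ and $n$, such that an offline outage requires $x_1+2x_0\ge2/3+\delta$. Each such sequence has probability at most $\epsilon^{(2/3+\delta)n}$. Hence

$$
P_{\rm off}\le3^n\epsilon^{(2/3+\delta)n}.
$$

Choosing $\epsilon^\delta\le1/12$ gives $P_{\rm on}\ge2^nP_{\rm off}$. The all-zero sequence shows that $P_{\rm off}>0$. Finally, $(\epsilon,\epsilon^2)$ lies in the triangle, so $R<R_0\le C_{\rm erg}(\rho)$. ∎

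## References

[1] M. Salehi Heydar Abad and O. Ercetin, "Finite horizon throughput maximization and sensing optimization in wireless powered devices over fading channels," arXiv:1804.01834, 2018.

[2] H. Ju and R. Zhang, "Throughput maximization in wireless powered communication networks," *IEEE Trans. Wireless Commun.*, vol. 13, no. 1, 2014.

[3] G. Caire, G. Taricco, and E. Biglieri, "Optimum power control over fading channels," *IEEE Trans. Inf. Theory*, vol. 45, no. 5, 1999.

[4] R. Negi and J. M. Cioffi, "Delay-constrained capacity with causal feedback," *IEEE Trans. Inf. Theory*, vol. 48, no. 9, 2002.

[5] A. J. Goldsmith and P. P. Varaiya, "Capacity of fading channels with channel side information," *IEEE Trans. Inf. Theory*, vol. 43, no. 6, 1997.

[6] K. D. Nguyen, N. Letzepis, A. Guillén i Fàbregas, and L. K. Rasmussen, "Causal/predictive imperfect channel state information in block-fading channels," arXiv:1409.7163, 2014.

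[7] W. Zhang and U. Mitra, "On outage behavior of wideband slow-fading channels," arXiv:0711.4557, 2007.

[8] J. Lee and N. Jindal, "Delay constrained scheduling over fading channels: Optimal policies for monomial energy-cost functions," arXiv:0809.5009, 2008.

[9] J. Lee and N. Jindal, "Asymptotically optimal policies for hard-deadline scheduling over fading channels," arXiv:0906.5397, 2009.

[10] A. L. Stolyar, "Large deviations of queues sharing a randomly time-varying server," *Queueing Systems*, vol. 59, 2008.

[11] S. R. Balseiro, H. Lu, and V. Mirrokni, "The best of many worlds: Dual mirror descent for online allocation problems," *Operations Research*, vol. 71, no. 1, 2023.

[12] D. Shaviv and A. Özgür, "Universally near optimal online power control for energy harvesting nodes," *IEEE J. Sel. Areas Commun.*, vol. 34, no. 12, 2016.

[13] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, 1960.

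[14] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[15] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[16] G. Menz and F. Otto, "Uniform logarithmic Sobolev inequalities for conservative spin systems with super-quadratic single-site potential," *Ann. Probab.*, vol. 41, 2013.

[17] S. Karlin and A. Novikoff, "Generalized convex inequalities," *Pacific J. Math.*, vol. 13, 1963.

[18] P. Dupuis and W. M. McEneaney, "Risk-sensitive and robust escape criteria," *SIAM J. Control Optim.*, vol. 35, no. 6, 1997.
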